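# Sensory Coverage Among 2-D Obstacles: Nearly Tight Efficiency Bounds Under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a point robot that must observe $n$ targets with a line-of-sight sensor of range $r$, among polygonal obstacles having $m$ vertices. Fourney, Burdick and Rimon compute in polynomial time a coverage path of length $O(\kappa(l_{opt}+r)+rm)$. Here $\kappa$ is the area of the sensor disc divided by the average area in a maximal family of disjoint viewing regions. We show how far this bound can be improved. Under the Exponential Time Hypothesis, for fixed $\kappa\ge40$ and $\theta>0$, no polynomial time algorithm guarantees length $(\frac4\pi\kappa-25)\,l_{opt}+O(rm/(\log m)^{1+\theta})$, even when every viewing region fills at least $1/\kappa$ of the disc. Two polynomial time algorithms nearly match this lower bound. The first selects its own family of disjoint viewing regions and achieves $O(\kappa(l_{opt}+r))$, with no dependence on $m$. The second achieves $(\frac72+\epsilon)\,l_{opt}+O(rm\log\log m/\log m)$ for any fixed $\epsilon>0$, with no dependence on $\kappa$.

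## I. Introduction

In multi-target sensory coverage, a robot seeks a short path from which it can observe a given set of targets. Obstacles restrict both the robot's motion and the *viewing region* from which each target can be observed. For this problem, Fourney, Burdick and Rimon [1, Prop. 4] give a polynomial time algorithm with the bound

$$l(path)\le \tfrac53\big((1+8\kappa)\,l_{opt}+2rm\big)+O(\kappa r). \tag{1}$$

The *congestion* $\kappa=r^2/\bar\rho^2$ compares the sensor disc with the average area, $\pi\bar\rho^2$, of a *base set* of disjoint viewing regions.

Obstacles are charged twice in (1), through the factor $\kappa$ and through the term $rm$. Both charges come from walking around the base set regions, so both might be artifacts of the method. This paper shows that either charge can be removed but that, under standard complexity assumptions, one of them must remain almost in full.

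**Related work:** The area argument behind (1) comes from Dumitrescu and Mitchell [2]. For unlimited sensor range, Mitchell [3] gives an $O(\log^2 m)$ approximation and logarithmic hardness for routes that see the whole environment. Logarithmic hardness was proved for point targets by Nilsson and Żyliński [4], and for convex targets by Dumitrescu and Tóth [5]. Morgan, Solovey and Salzman [6] derive polylogarithmic bounds for inspection planning on graphs. These hardness results concern purely multiplicative guarantees and do not control the viewing areas. They do not determine the right form of (1).

Our lower bound encodes set cover in thin sight corridors, as in [5] and earlier work on guarding [7]. It also uses the short PCPs of Bafna, Minzer and Vyas [8] and the reduction of Lund and Yannakakis [9]. The new requirements are a narrow gadget, large viewing areas and a linear number of vertices. Marx [10] proved related limits on planar approximation schemes.

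Our algorithms borrow from Lipton and Tarjan [11], [12] the ideas of cutting along a shortest path tree and searching small pieces exhaustively. The base set is selected by the classical greedy rule for subtrees of a tree; see [13] for a recent use in planar graphs. Walking around squares of graded sizes appears in [14], and replacing a route by the hull of nearby cells appears in [15].

**Paper contributions and format:** The main result is a lower bound. Fix $\kappa\ge 40$, and let every viewing region have area at least $\pi r^2/\kappa$. Under the Exponential Time Hypothesis (ETH), there is a constant $C=C(\kappa)$ such that no polynomial time algorithm guarantees

$$l(path)\le\Big(\frac4\pi\kappa-25\Big)l_{opt}+O\Big(\frac{rm}{\log m\,(\log\log m)^C}\Big). \tag{2}$$

The paper next gives two polynomial time algorithms, with the bounds

$$l(path)=O\big(\kappa\,(l_{opt}+r)\big), \tag{3}$$

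$$l(path)\le\Big(\frac72+\epsilon\Big)l_{opt}+O\Big(\frac{rm\log\log m}{\log m}\Big). \tag{4}$$

In (3), $\kappa$ is the congestion of a base set chosen by the algorithm. In (4), $\epsilon>0$ is fixed. The factor in (2) is therefore tight up to a constant, and its additive term is tight up to a power of $\log\log m$. The algorithms serve to establish tightness. Their hidden constants are large, and they have not been implemented.

Section II defines the problem. Sections III, IV and V prove the lower bound and the two upper bounds. The appendix proves two supporting lemmas.

## II. The Multi-Target Sensory Coverage Problem Among Obstacles

This section fixes the notation. The free space $F$ is a compact connected region bounded by disjoint simple polygons with $m$ vertices in total. Paths and sight lines may touch its boundary. The length of a shortest path in $F$ is denoted $d(x,y)$, and $|X|$ is the length of a path or a union of segments $X$. A point $x$ *observes* a target $T$ when the segment $xT$ lies in $F$ and has length at most $r$. These points form the viewing region $V(T)$, which is connected.

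**Problem (Problem #3 of [1]):** Given $F$, $r$ and distinct targets $T_1,\dots,T_n\in F$, compute a shortest path in $F$ that starts at $T_1$, meets every viewing region and ends in $V(T_n)$.

The optimal length is $l_{opt}$. For the analysis we fix an optimal path and *sensing nodes* $S_i\in V(T_i)$ on it, with $S_1=T_1$.

A *base set* $\mathcal I$ is a maximal family of pairwise disjoint viewing regions. Its congestion $\kappa(\mathcal I)\ge1$ is $\pi r^2$ divided by their average area. An instance is *$\kappa$-open* when every viewing region has area at least $\pi r^2/\kappa$. In that case $\kappa(\mathcal I)\le\kappa$ for every base set.

ETH implies that 3-SAT formulas with $N$ clauses cannot be decided in $2^{o(N)}$ time [16]. The notation $O_\epsilon(\cdot)$ hides constants that depend on $\epsilon$.

## III. Lower Bound on the Achievable Path Length

This section constructs a narrow gadget that offers the robot a choice. It can make a round trip of length almost $2r$, or solve a set cover problem and make a very short trip. Many gadgets are then placed along one corridor. The construction starts from the following lemma, proved in the appendix.

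**Lemma 1.** *For every fixed $g>1$, a 3-SAT formula with $N$ clauses can be converted in polynomial time into a weighted set cover instance with rational weights in $(0,1]$ and $\nu=O(N(\log N)^{C_0})$ element-set incidences, where $C_0=C_0(g)$. Every set and every element has an incidence. If the formula is satisfiable, some cover has weight $1$. Otherwise every cover has weight at least $g$.*

**The gadget:** Fix a rational width $0<w\le1/10$. Set $r=1+w^2$ and $g=16/w^2$. Number the elements $i=1,\dots,U$ and the sets $j=1,\dots,J$, with weights $c_1\le\dots\le c_J$. Define

$$s=\frac{w}{J+1},\qquad \tau=\frac{sw}{4U},\qquad b_j=\frac{w^2c_j}{4},\qquad \eta=\frac{\tau b_1w}{10}.$$

Element $i$ is represented by the target $t_i=(i\tau,1)$, and set $j$ by the viewpoint $z_j=(js,b_j)$. The gadget's free space is the union of three kinds of parts.

1. The *chamber* $[0,w]\times[1-w,2-w]$, which contains the targets.
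2. For each set $j$, the *spoke* $[js-\eta,js+\eta]\times[0,b_j]$.
3. For each element $i$ of each set $j$, a *tube*. Its *axis* is the line through $z_j$ and $t_i$. The tube consists of the points at heights $b_j\le y\le1-w$ within horizontal distance $\eta$ of the axis.

Spoke $j$ and its tubes form *branch $j$*.

**The environment:** Given an integer $p$, let $L=p(w+w^2)$. Place $p$ copies of the gadget at horizontal offsets $0,\ w+w^2,\ 2(w+w^2),\dots$, and add their mirror images in the $x$-axis. Join them by the corridor $[-2,L+2]\times[-\eta,\eta]$. The first and last targets are $(-2,0)$ and $(L+2,0)$, each at the center of a free unit square. The rest of the plane is obstacle.

**Lemma 2.** *The following hold in each gadget, in its own coordinates.*

*(i) The branches are pairwise disjoint and lie in $0<x<w$.*

*(ii) Every point of the chamber observes every $t_i$. The point $z_j$ observes $t_i$ whenever set $j$ contains $i$.*

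*(iii) A point of $F$ below height $1-2w$ that observes $t_i$ lies in a branch $j$ whose set contains $i$, at a height above $b_j/2$.*

**Proof:** (i) Let $\xi_j(y)=js\cdot\min\{1,(1-y)/(1-b_j)\}$. At height $y\in[0,1-w]$, branch $j$ lies in the interval $[\xi_j-\eta,\ \xi_j+sw/4+\eta]$. Since the $b_j$ are nondecreasing, $\xi_1$ and all differences $\xi_{j+1}-\xi_j$ are at least $s(1-y)\ge sw$. Also $\xi_J\le w-s$ and $\eta<sw/4$. The claim follows.

(ii) The segments in question lie in the chamber, or in one tube and the chamber. Their lengths are at most $\sqrt{1+w^2}\le r$.

(iii) Between heights $1-2w$ and $1-w$, two axes of the same branch are at least $\tau/2>2\eta$ apart. Thus all tubes are disjoint at these heights, and the sight line passes through a single tube, say that of element $i'$ and set $j$.

The horizontal offset between the sight line and this tube's axis is an affine function of $y$. Its absolute value is at most $\eta$ at both $1-2w$ and $1-w$. It is therefore at most $3\eta$ at $y=1$, and at most $2\eta/w$ throughout $[0,1]$. Since $3\eta<\tau$, we have $i'=i$.

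The sight segment stays in branch $j$ while it is between heights $\eta$ and $1-w$. At height $b_j/2>\eta$, the horizontal distance from the axis to the center of spoke $j$ is

$$(js-i\tau)\,\frac{b_j/2}{1-b_j}\ \ge\ \frac{sb_j}{4}\ \ge\ \tau b_1=\frac{10\eta}{w}\ >\ \eta+\frac{2\eta}{w}.$$

The sight line misses the spoke at this height, so the segment must end above it. $\square$

By (ii), every viewing region has area at least $w$. By (i), sight lines from different branches cross only inside the chamber, where they create no vertices. The tubes of one branch fan out from a common base, and consecutive tubes separate at a single vertex. Hence

$$p\le m=O(p\nu). \tag{5}$$

**Path length lower bound:** The next proposition is the paper's main result.

**Proposition 3.** *Fix $\kappa\ge40$, let $\alpha=\frac4\pi\kappa-25$, and consider only $\kappa$-open instances.*

*(a) Under ETH there is $C=C(\kappa)$ such that no polynomial time algorithm always returns a coverage path of length at most $\alpha\, l_{opt}+O\big(rm/(\log m\,(\log\log m)^C)\big)$.*

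*(b) If $P\ne NP$, the same holds for $\alpha\, l_{opt}+O(rm^{1-\theta})$, for every fixed $0<\theta<1$.*

**Proof:** Choose a rational $w\le1/10$ with $\kappa-1\le\pi(1+w^2)^2/w\le\kappa$. The environment is then $\kappa$-open, and $\alpha\le4/w-22$.

Suppose the formula is satisfiable. The robot follows the corridor and visits, in each gadget, the viewpoints of a cover of weight $1$. The detours cost $w^2/2$ per gadget. Thus $l_{opt}\le p(w+2w^2)+4$, and

$$\alpha\,l_{opt}\le p(4-14w)+4\alpha. \tag{6}$$

Suppose the formula is unsatisfiable. Consider any coverage path and the part of one gadget above height $\eta$. The path starts and ends outside this part. If it reaches height $1-2w$ there, it spends length at least $2(1-2w-\eta)\ge2-6w$ there.

Otherwise, by Lemma 2(iii), the branches $j$ in which it passes height $b_j/2$ form a cover. The path enters and leaves each such branch through the corridor, at a cost of at least $2(b_j/2-\eta)\ge b_j/2$. These costs sum to at least $gw^2/8=2$. Summing over all $2p$ gadgets gives

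$$l_{opt}\ge p(4-12w). \tag{7}$$

By (6) and (7), an algorithm with guarantee $\alpha\, l_{opt}+o(p)$ decides satisfiability for all large $N$. The environment has rational coordinates and is built in time polynomial in $p$ and $N$.

For (a), take $p=\lceil2^{N/\log N}\rceil$ and $C=C_0+2$. By (5), the additive term is

$$O\Big(\frac{pN(\log N)^{C_0}}{(N/\log N)(\log N)^{C}}\Big)=o(p).$$

A polynomial time algorithm would decide the formula in $2^{O(N/\log N)}$ time, contrary to ETH.

For (b), take $p=(N\nu)^{\lceil1/\theta\rceil}$. Then $m^{1-\theta}=O(p/N)$, and the reduction takes polynomial time. $\square$

**Remark:** The coefficient of $\kappa\,l_{opt}$ in (1) is $40/3$. Once the additive term is as small as in Proposition 3, no choice of base set or visitation order brings this coefficient below $4/\pi$, under the same assumptions.

## IV. Sensory Coverage Without the Obstacle Vertex Term

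This section replaces the walks around viewing regions by short cuts through the free space. It first describes the cuts, which Section V also uses, and then the algorithm and its bound.

**Hubs and backbone:** Fix $0<\epsilon\le1/20$. Greedily select a maximal set $H$ of targets, called *hubs*, that contains $T_1$ and has pairwise distances $d>(2+1/\epsilon)r$. The sensing nodes of distinct hubs are more than $r/\epsilon$ apart, so the number of hubs satisfies

$$h\le1+\epsilon\, l_{opt}/r. \tag{8}$$

Add to the optimal path a detour to each hub and a final step to $T_n$. The result has length at most $(1+2\epsilon)l_{opt}+r$. Zenklusen's polynomial time $3/2$-approximation for metric path TSP with given endpoints [17] therefore yields a *backbone* path $B$ from $T_1$ to $T_n$ through all hubs, with

$$|B|\le(\tfrac32+3\epsilon)\,l_{opt}+2r. \tag{9}$$

Every viewing region lies within distance $R=(3+1/\epsilon)r$ of $H$. Let $Z=\{x\in F: d(x,H)\le2R\}$. The next lemma is proved in the appendix.

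**Lemma 4.** *For fixed $\epsilon$, one can compute in polynomial time a plane straight-line graph $G\subset F$ with $O_\epsilon(m+h)$ vertices and edges of length at most $r$, such that:*

*(i) $Z$ is covered by triangular faces of $G$ that lie in $F$, called tiles;*

*(ii) $G$ has a spanning forest with one tree rooted at each hub, whose root paths have length at most $2R+r$.*

**Cutting the free space:** Extend $G$ to a triangulation of the sphere by drawing *dummy* edges outside the tiles. The robot never travels on them. Let $D$ be the graph whose nodes are the faces, with one edge dual to each non-forest edge. This graph is planar and has maximum degree three. It is connected, since a forest does not separate the sphere. By Euler's formula it has $h-1$ more edges than a spanning tree.

We identify each edge of $D$ with the edge it crosses. For a set $E$ of such edges, the *cut network* $\mathcal N(E)\subset G$ consists of $H$, the non-dummy edges of $E$, and the root paths of all endpoints of edges of $E$. Each of its components contains a hub, and

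$$|\mathcal N(E)|\le(4R+3r)\cdot\#E. \tag{10}$$

A *room* is the union of the tiles in one component of $D-E$.

**Lemma 5.** *Distinct rooms intersect only in $\mathcal N(E)$. Hence a connected subset of $Z$ that avoids $\mathcal N(E)$ lies in one room and meets no other room.*

**Proof:** Fix a component of $D-E$. Let $\partial$ be the set of edges having a face of this component on exactly one side. Every vertex has even degree in $\partial$, and every non-forest edge of $\partial$ belongs to $E$.

Let $e\in\partial$ be a forest edge, and let $W$ be the set of vertices whose root paths use $e$. An even number of edges of $\partial$ leave $W$, and $e$ is the only forest edge that leaves $W$. So some edge of $E$ has an endpoint in $W$, which gives $e\subset\mathcal N(E)$.

Thus $\mathcal N(E)$ contains all vertices and all non-dummy edges of $\partial$. These include every point that the room shares with another room. The second claim follows because the rooms are closed and cover $Z$. $\square$

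**Algorithm 1 (Cover by Cuts).** Use $\epsilon=1/20$.

1. Let $E$ consist of $h-1$ edges whose removal leaves a spanning tree $D_0$ of $D$. Root $D_0$. For each target $T$, let $top(T)$ be the lowest common ancestor of the tiles that meet $V(T)$.
2. While some unselected target has a viewing region that avoids $\mathcal N(E)$, select such a target $T$ with deepest $top(T)$. Add to $E$ all edges of $D$ at $top(T)$.
3. Join each selected target to a nearest hub by a shortest path. Follow $B$, with detours that traverse these paths and $\mathcal N(E)$ twice.
4. Extend the selected viewing regions greedily to a base set $\mathcal I$.

**Path length approximation bound:**

**Proposition 6.** *Algorithm 1 computes in polynomial time a base set $\mathcal I$ and a coverage path of length $O(\kappa(\mathcal I)(l_{opt}+r))$. On $\kappa$-open instances the length is $O(\kappa(l_{opt}+r))$.*

**Proof:** Every target is either visited or observed from $\mathcal N(E)$. We claim that the selected viewing regions are disjoint, so that Step 4 is valid.

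Suppose $T'$ is selected after $T$, and $V(T')$ meets $V(T)$. Let $x=top(T)$, and consider $E$ just after $T$ is selected. By Lemma 5, all tiles that meet $V(T')$ lie in one component of $D-E$. One of them lies in the subtree of $x$. Since $x$ is now isolated, this component is either $\{x\}$ or lies in the subtree of a child of $x$.

In the second case $top(T')$ is deeper than $x$, contrary to the choice of $T$. In the first case $T'$ lies in the tile $x$, which has diameter at most $r$. Then $V(T')$ contains all vertices of $x$. One of these lies in $\mathcal N(E)$, again a contradiction.

At most $h-1+3\cdot\#\mathcal I$ edges enter $E$. By (8)–(10), the path has length $O(l_{opt}+r+r\cdot\#\mathcal I)$. As in [1], [2], the base set regions lie within distance $2r$ of the optimal path, so

$$\#\mathcal I\cdot\frac{\pi r^2}{\kappa(\mathcal I)}\le4r\,l_{opt}+4\pi r^2 .$$

Substitution gives the bound. $\square$

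## V. Sensory Coverage Without the Congestion Factor

This section cuts the free space into rooms that are small enough for exhaustive search. A room may contain arbitrarily many targets, so the search uses a list of convex loops that depends only on the room's shape.

**Lemma 7.** *For every integer $k\ge2$ one can find in polynomial time a set $E$ of $O(\epsilon(h+m/k))$ edges such that every room has $O_\epsilon(k)$ tiles. The first implied constant is absolute.*

**Proof:** Root a spanning tree of $D$, and mark the endpoints of the $h-1$ remaining edges. The tree has $O_\epsilon(m+h)$ nodes. Working upward from the leaves, mark at most $(m+h)/k$ further nodes so that each unmarked component has $O_\epsilon(k)$ nodes. Close the marked set under lowest common ancestors, which at most doubles it.

At most two edges now leave each unmarked component. Contracting these components gives a planar graph of maximum degree three with $O(h+m/k)$ nodes. In a planar graph one can delete, in polynomial time, an $O(\epsilon)$ fraction of the nodes so that all remaining components have at most $1/\epsilon^2$ nodes [12]. Let $E$ be the edges at the deleted nodes. $\square$

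**Convex loops in a room:** Convex polygons may degenerate to segments or points. The perimeter of a segment is twice its length.

**Lemma 8.** *Let $P$ be a union of at most $q\ge2$ tiles, with vertex set $Q$. For fixed $\epsilon$, one can compute in polynomial time two families $\mathcal A$ and $\mathcal K$ of convex polygons in $P$ with the following properties.*

*(i) Every member has diameter at most $r$ and has no point of $Q$ in its interior.*

*(ii) The total perimeter of $\mathcal A$ is at most $48r$, and $\mathcal K$ has $O_\epsilon(q\log q)$ members.*

*(iii) Let $X\subset P$ be a finite union of segments, each component of which meets $Q$. Then $X$ is covered by $\mathcal A$ together with a subfamily of $\mathcal K$ of total perimeter at most $(2+9\epsilon)|X|$.*

**Proof:** Let $f(x)\le r$ be the shortest path distance within $P$ from $x$ to $Q$. Shortest paths in $P$ bend only at $Q$, so $f(x)$ is the distance to the nearest vertex visible from $x$ in $P$. A *corner* is a pair $(v,\Delta)$, where $v$ is a vertex of the tile $\Delta$. A point $x\notin Q$ *belongs* to this corner if $v$ is a nearest visible vertex and the segment $vx$ starts in $\Delta$. Every point of $P\setminus Q$ belongs to some corner.

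*Two local facts.* For $a\in P\setminus Q$, let $O_a$ be the open disc of radius $f(a)$ about $a$. Let $C_a$ be the component of $P\cap O_a$ that contains $a$.

First, $C_a$ is convex and avoids $Q$. Indeed, the points of $O_a$ visible from $a$ include no vertex, and they form a relatively closed subset of $P\cap O_a$. This subset is also relatively open, because $P$ is an intersection of half-planes near any segment in $P$ that avoids $Q$. It therefore equals $C_a$. A boundary edge of $P$ that meets $C_a$ thus has no endpoint in $O_a$. So $C_a$ is cut out of the disc by disjoint chords, and is convex.

Second, if $x\in O_a$ and $a$ belong to the same corner $(v,\Delta)$, then $x\in C_a$. Indeed, the segments $av$ and $xv$ lie in $P\cap O_a$ except for $v$, and they can be joined inside $\Delta\cap O_a$ near $v$.

*The families.* Let $\delta=r/q^2$. The family $\mathcal A$ consists of the intersections of tiles with the axis-parallel squares of side $4\delta$ centered at points of $Q$. It covers $\{f\le2\delta\}$, and its total perimeter is at most $3q^2\cdot16\delta=48r$.

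To build $\mathcal K$, consider each scale $t=2^i\delta\le r$ with $i\ge0$, each corner $(v,\Delta)$, and each square of a grid of side $t/16$ that meets the annulus $t\le\|x-v\|\le2t$. There are $O(q\log q)$ such triples. If the square contains a point belonging to the corner, choose one as an *anchor* $a$. This can be done using the arrangement of all lines through, and bisectors of, pairs of vertices. Note that $f(a)>0.9t$.

For every set of points of the lattice $\epsilon^2t\,\mathbb Z^2$ within distance $t/2$ of $a$, take its convex hull $\Pi$ and put $\Pi\cap C_a$ in $\mathcal K$. This gives $O_\epsilon(1)$ members per anchor, so (i) and (ii) hold.

*Covering $X$.* Cut the cycles of $X$ open to obtain a forest of the same length, rooted at points of $Q$. Let $\hat f=\max\{f,\delta\}$. While some point $x$ has length at least $\epsilon\hat f(x)$ below it, take a lowest such point. By continuity, each branch hanging from $x$ has length at most $\epsilon\hat f(x)$. Some of these branches thus form a connected piece $Y\ni x$ with

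$$\epsilon\hat f(x)\le|Y|\le2\epsilon\hat f(x).$$

Detach $Y$ and repeat. The final remainders at the roots, and all pieces with $f(x)<\delta$, lie in $\{f\le2\delta\}$ and are covered by $\mathcal A$.

For any other piece, choose the scale with $t\le f(x)<2t$. Then $\epsilon t\le|Y|\le t/5$. Let $a$ be the anchor for this scale and for a corner and grid square of $x$. We have $\|x-a\|<t/10$, so $x\in C_a$ by the second fact. The connected set $Y$ lies within $0.3t$ of $a$, and hence $Y\subset C_a$.

Let $\Pi$ be the convex hull of the lattice squares that meet $Y$. Then $\Pi\cap C_a$ is a member of $\mathcal K$ that contains $Y$. The convex hull of $Y$ has perimeter at most $2|Y|$, and $\Pi$ lies within $\sqrt2\epsilon^2t$ of that hull. The perimeter of $\Pi\cap C_a$ is therefore at most

$$2|Y|+2\pi\sqrt2\,\epsilon^2t\le(2+9\epsilon)|Y|.$$

Summing over the pieces proves (iii). $\square$

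**Algorithm 2 (Cover by Convex Loops).**

1. Compute $B$, the set $E$ of Lemma 7, and $\mathcal N=\mathcal N(E)$. Assign each viewing region that avoids $\mathcal N$ to the room that contains it.
2. In each room, compute $\mathcal A$ and $\mathcal K$. For each subfamily $\mathcal S\subseteq\mathcal K$, form the union of $\mathcal N$ and the boundaries of the members of $\mathcal A\cup\mathcal S$. Retain the components that meet $\mathcal N$. Call $\mathcal S$ *feasible* if these meet all viewing regions assigned to the room.
3. In each room, choose a feasible $\mathcal S$ of least total perimeter.
4. Follow $B$, and splice in closed walks that traverse $\mathcal N$ twice and each retained boundary once.

**Path length approximation bound:**

**Proposition 9.** *For every fixed $\epsilon>0$ and every integer $k\ge2$, a coverage path of length at most*

$$(\tfrac72+\epsilon)\,l_{opt}+O(r+rm/k)$$

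*can be computed in $2^{O_\epsilon(k\log k)}(m+n)^{O(1)}$ time. Taking $k=\lceil\log m/\log\log m\rceil$ gives (4) in polynomial time.*

**Proof:** We first move the optimal path into $Z$. Take its sensing nodes in path order. Join each node to its predecessor by a shortest path if their distance is at most $R$, and otherwise join it to a nearest hub. Every sensing node is within $R$ of a hub. The resulting network $X^*$ thus lies in $Z$ and has length at most $l_{opt}$. It contains all sensing nodes, and each of its components contains a hub.

For a room $P$ with vertex set $Q$, let $X_P=(X^*\cup\mathcal N)\cap P$. By Lemma 5, a walk along $X^*$ toward a hub cannot leave $P$ before meeting $\mathcal N$. The set $\mathcal N\cap P$ consists of vertices and edges of tiles of $P$. Hence every component of $X_P$ meets $Q\cap\mathcal N$. Moreover, each edge of $\mathcal N$ lies in at most two rooms, so

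$$\sum_P|X_P|\le l_{opt}+2|\mathcal N|. \tag{11}$$

Let $\mathcal S$ be the subfamily that Lemma 8 provides for $X_P$. We claim it is feasible. The inclusion-maximal members of $\mathcal A\cup\mathcal S$ still cover $X_P$. When two of them intersect, so do their boundaries, since they are convex and neither properly contains the other.

Let $V(T_i)$ be assigned to $P$. Its sensing node $S_i$ lies in $X_P$, and so in a maximal member $K$. Following the component of $X_P$ that contains $S_i$ gives a chain of intersecting maximal members from $K$ to one that contains a point of $Q\cap\mathcal N$. By Lemma 8(i), that point is on the member's boundary. The boundary of $K$ is therefore retained.

If $T_i\in K$, every boundary point of $K$ observes $T_i$, because $K$ is convex and has diameter at most $r$. Otherwise the segment $S_iT_i\subset V(T_i)$ meets the boundary of $K$. This proves feasibility.

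There are at most $\#E+1$ rooms. By (11), the output has length at most

$$|B|+2|\mathcal N|+(2+9\epsilon)(l_{opt}+2|\mathcal N|)+48r(\#E+1).$$

Lemma 7 and (10) give $|\mathcal N|=O(rh+rm/k)$ with an absolute constant. By (8) and (9), the length is $(\frac72+O(\epsilon))\,l_{opt}+O(r+rm/k)$. Rescaling $\epsilon$ gives the stated bound. Each room has $2^{O_\epsilon(k\log k)}$ subfamilies, and each is tested in polynomial time. $\square$

**Remark:** Running times above count arithmetic operations on reals. For rational input, all constructed points can be taken rational, and polynomially many bits suffice for lengths. The only comparisons without slack occur in the non-crossing argument for Lemma 4, where a crossing would allow a shortcut of at least $2^{-\mathrm{poly}}$ in the input size.

## VI. Conclusion

This paper determined how far the obstacle-dependent terms of (1) can be reduced, assuming ETH. For any fixed factor above $7/2$, the best additive term achievable in polynomial time is $rm/(\log m)^{1+o(1)}$. If the additive term must be $O(rm/(\log m)^{1+\theta})$ for a fixed $\theta>0$, the best factor on $\kappa$-open instances is $\Theta(\kappa)$ for fixed $\kappa\ge40$.

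Three gaps remain: the exact coefficient of $\kappa$, the powers of $\log\log m$ between (2) and (4), and the smallest constant that can replace $7/2$. Both algorithms rely on paths separating the plane, so 3-D inspection may have different limits.

## Appendix

### A. Proof of Lemma 1

A *label cover* instance consists of a bipartite graph with edge set $\mathcal E$, alphabets $\Sigma_L$ and $\Sigma_R$, and a map $\phi_e:\Sigma_L\to\Sigma_R$ for each edge $e=uv$. A labeling satisfies $e$ if $\phi_e$ sends the label of $u$ to the label of $v$.

By [8, Thm. 1.2], for every $\gamma>0$ there is a polynomial time reduction from 3-SAT to label cover instances of size $N(\log N)^{O_\gamma(1)}$ with alphabets of size $O_\gamma(1)$. For satisfiable formulas, some labeling satisfies all edges. For unsatisfiable formulas, no labeling satisfies more than a $\gamma$ fraction. Take $\gamma=g^{-2}$ and delete isolated vertices.

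We apply a simple form of the reduction in [9]. The elements are the pairs $(e,A)$ with $e\in\mathcal E$ and $A\subseteq\Sigma_R$. Each vertex $x$ and each of its labels give a set of weight $\deg(x)/(2\cdot\#\mathcal E)$. For $e=uv$, the set $(u,a)$ contains $(e,A)$ when $\phi_e(a)\in A$, and the set $(v,b)$ contains it when $b\notin A$. There are $O_\gamma(\#\mathcal E)$ incidences, and every set and element has one. A labeling that satisfies all edges gives a cover of weight $1$.

Conversely, a cover of weight $W$ gives each vertex $x$ a list $\Lambda_x$ of labels. The weight $W$ is the average over edges of $\mu_e=(\#\Lambda_u+\#\Lambda_v)/2$. The element $(e,\Sigma_R\setminus\phi_e(\Lambda_u))$ must be covered by a set $(v,b)$, so $\Lambda_v$ meets $\phi_e(\Lambda_u)$. Independent uniform choices from the lists thus satisfy $e$ with probability at least $1/(\#\Lambda_u\cdot\#\Lambda_v)\ge\mu_e^{-2}$. By Jensen's inequality, some labeling satisfies a fraction at least $W^{-2}$ of the edges. For unsatisfiable formulas this forces $W\ge g$. $\square$

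### B. Proof of Lemma 4

Call the obstacle vertices and hubs *sites*. Lay down a grid of side $r/2$ in general position. A *cell* is a component of the intersection of $F$ with a grid square.

An obstacle edge that bounds a cell either ends at a site in the cell or cuts a corner of the square off from the cell. The parts cut off are disjoint, so at most four edges are of the second kind. A cell with $j$ sites therefore has $O(j+1)$ edges. The cells that contain sites have $O(m+h)$ edges in total, and every other cell has $O(1)$ edges.

Let $Z'=\{x\in F:d(x,H)\le2R+r\}$. The last segment of a shortest path from $H$ to a point of $Z'$ starts at a site and crosses $O(1/\epsilon)$ grid lines. Each cell that meets $Z'$ is thus within $O(1/\epsilon)$ adjacency steps of a cell with a site. These cells can be found by a search from the sites, and they have $O_\epsilon(m+h)$ vertices in total. Let $Q_0$ consist of these vertices and the hubs.

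From each non-hub point of $Q_0\cap Z'$, draw a shortest path toward $H$ until it first reaches another point of $Q_0$. This is a single segment in $Z'$. Two such segments cannot cross. Otherwise, switching from one to the other would give a shortest path that bends at an interior point of $F$. The segments therefore form a plane forest rooted at $H$, whose root paths are shortest paths.

Each segment crosses $O(1/\epsilon)$ grid lines. Make these crossings vertices, and triangulate the cells using all vertices and respecting the segments. Every triangle has diameter less than $r$. Let $G$ be the subgraph induced by the vertices in $Z'$. The forest spans $G$, which gives (ii). A triangle that meets $Z$ has all its vertices in $Z'$ and is a face of $G$, which gives (i). $\square$
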